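# Learning Multi-Item Auctions from Returning Bidders with Exact Incentive Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller auctions $m$ different items to $n$ bidders in each of $T$ rounds. Values lie in $[0,1]$ and are independent across bidders, items and rounds. Their distributions must be learned from bids, and each bidder may appear up to $k$ times. For additive or unit-demand bidders, among others, we give a mechanism in which truthful bidding is an *exact* Bayesian equilibrium. Its regret against the optimal Bayesian incentive compatible multi-item auction is $\mathrm{poly}(n,m,\log T)(\sqrt T+k)$, which is optimal in $T$ and $k$ up to logarithms. The mechanism recognizes returning bidders and shows each only her own outcomes. If bidders are anonymous but can be paid to present receipts from earlier rounds, we obtain exact truthfulness with regret $\mathrm{poly}(n,m,\log T)\,k^{1/3}T^{2/3}$. If the seller sees nothing but bids, exact truthfulness forces linear regret already for $k=2$. Our mechanisms are not computationally efficient.

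## 1 Introduction

A seller who learns from bids gives returning bidders a reason to lie. Abernethy, Cummings, Kumar, Taggart and Morgenstern [1] studied this problem for identical items, with each bidder present in at most $k$ rounds. They used differential privacy to obtain two approximate forms of truthfulness. Their analysis draws on two features of Myerson's auction. It remains truthful when computed from the wrong prior. Its allocation is also monotone in every rival's bid, which makes its revenue stable under errors in the estimated CDFs [1, Theorem 27].

Neither feature is available when the items differ. The optimal auction may be only Bayesian incentive compatible (BIC) [19], so any error in the prior can destroy truthfulness. Optimal revenue is not even monotone in the values [12].

Returning bidders add a third difficulty. Known methods for restoring exact truthfulness use samples about which the bidders know nothing. A returning bidder has already seen outcomes computed from the seller's samples. Reserving separate samples for each visit leaves only $T/k$ samples per visit, and hence an error of order $\sqrt{k/T}$ per round.

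**Our results.** In the model of Section 2, and up to factors polynomial in $n$, $m$ and $\log T$, we prove the following.

- If the seller recognizes returning bidders, there is an exactly truthful, ex post individually rational mechanism with regret $\sqrt T+k$ (Theorem 4). This rate is optimal, even for one item (Theorem 6).
- If bidders are anonymous but may present receipts, regret $k^{1/3}T^{2/3}$ is achievable with exact truthfulness (Theorem 5). We do not know whether this rate is optimal.
- With neither identities nor receipts, exact truthfulness implies linear regret (Theorem 6).

We show that truthful bidding is an equilibrium. We do not show that it is the only one.

**Our techniques.** The seller learns a truthful menu for each bidder, together with an allocation rule that delivers the menu up to a small error. In occasional *correction rounds*, the seller makes up the difference. The difference depends on the unknown prior. It is known exactly, however, once we condition on an unordered batch of bids that includes the current opponents' bids.

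The main idea is a way to reuse a batch. A bidder learns about her batch in two ways: through correction rounds, and through a test of whether correction is feasible. We discard the batch after a correction round. We also tighten the test at every use, so that passing now implies having passed before, however the batch is ordered. With correction rate $\rho$, a bidder then needs about $1+\rho k$ batches of size $\rho^{-2}$. This permits $\rho\approx T^{-1/2}+k/T$.

Learning the menus at the required rate takes a multi-item replacement for [1, Theorem 27], which we prove as Theorem 11.

**Related work.** Liu, Huang and Wang [16] and Deng et al. [7] learn reserve prices from bidders with limited participation. Kanoria and Nazerzadeh [15] set each bidder's reserve from other bidders' bids, an idea we also use. Huh and Kandasamy [14] obtain exact truthfulness for discrete types, competing with a finite class of ex post truthful mechanisms. Amin, Rostamizadeh and Syed [2] show that regret must grow with a buyer's patience.

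Gonczarowski and Weinberg [9] learn approximately BIC multi-item auctions from polynomially many exogenous samples; see also [4]. They leave exact truthfulness with polynomially many samples open. Even for one bidder, the best bound we know is of order $\epsilon^{-4}$ samples [10], which corresponds to regret $T^{3/4}$. Transformations to exact BIC [3, 5, 6, 13, 18] use a number of samples that can be exponential in $m$. Like those transformations, our mechanism keeps its samples hidden from the bidders.

We borrow from this literature the exchangeability of a bid with samples [13], surrogate matching with discounted prices [6, 18], and payments proportional to realized value [6]. Discounting alone gives square-root continuity of revenue [11]. Our learner also uses the entropy argument behind the pinning lemma [17] and the minimax approach to calibration [20].

## 2 Model and Preliminaries

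There are $n$ populations, $m$ items and $T$ rounds. Each round has one bidder from each population. Every bidder belongs to one population and appears at most $k\le T$ times, according to a schedule fixed in advance.

In round $t$, the bidder from population $i$ draws a fresh value $v_{i,t}\in[0,1]^m$ from $D_i=\prod_jD_{ij}$. We write $\mathbf D=\prod_iD_i$. Bidders may know $\mathbf D$ and the schedule. The seller commits to a mechanism without knowing either. As in [1], a bidder observes only her own values, allocations and payments.

Feasible allocations form a set $\mathcal X\subseteq\{0,1\}^{n\times m}$. We assume that $\mathcal X$ is closed under changing ones to zeros and contains every matrix with a single one. A bidder's utility in a round is $v\cdot A_i$ minus her payment, where $A_i$ is her row of the allocation. Utilities add across rounds. This covers additive bidders, unit-demand bidders, and the multi-unit auctions of [1].

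**Definition 1 (Exact BIC).** An online mechanism is *exactly BIC* if the following holds for every $\mathbf D$ and every schedule. Suppose all other bidders are truthful. At each of a bidder's appearances, for every current value in $[0,1]^m$ and almost every private history, bidding truthfully from then on maximizes her expected remaining utility. This includes histories in which she has lied.

A mechanism is *individually rational* (IR) if no payment exceeds the reported value of the bundle received. Let $\mathrm{OPT}(\mathbf D)$ be the supremum revenue of one-round BIC, interim IR mechanisms. *Regret* is $T\cdot\mathrm{OPT}(\mathbf D)$ minus expected revenue under truthful play.

The notation $\lesssim$ hides a fixed polynomial in $n$, $m$ and $\log(2T)$. We use $\Lambda$ for a sufficiently large such polynomial and $C$ for a sufficiently large constant.

The next definition separates what a mechanism promises from what it delivers.

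**Definition 2 (Plan).** A *plan* $\Pi=(X,x,p)$ consists of a rule $X$ from bid profiles to $\mathrm{conv}(\mathcal X)$, and menus $x_i:[0,1]^m\to[0,1]^m$ and $p_i:[0,1]^m\to[0,m]$ satisfying
$$v\cdot x_i(v)-p_i(v)\ \ge\ \max\{0,\ v\cdot x_i(b)-p_i(b)\}\qquad\text{for all }v,b.$$
Its *revenue* is $\mathrm{Rev}(\Pi;\mathbf D)=\sum_i\mathbb E\,p_i(v_i)$. Its *error* is
$$\sup_{i,b}\big\|\mathbb E_{w\sim\mathbf D_{-i}}X_i(b,w)-x_i(b)\big\|_\infty .$$

Plans with error zero are BIC, interim IR mechanisms. Conversely, any such mechanism becomes a plan with error zero once payments are raised so that value zero pays zero. Thus $\mathrm{OPT}$ is the supremum revenue of plans with error zero.

## 3 An Exactly BIC Online Auction

Our auction uses two subroutines. The first learns a plan, and is constructed in Appendix A.2.

**Theorem 3.** *For every $N\le T$, there is a map from $N$ independent samples of $\mathbf D$ to plans with the following properties. The rule $X$ depends on the bids only through their rounding to a grid with at most $N^2+1$ points per item. With probability at least $1-N^{-2}$, the plan has error at most $\epsilon_N$ and revenue at least $\mathrm{OPT}(\mathbf D)-\epsilon_N$, where $\epsilon_N\lesssim N^{-1/2}$.*

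The second subroutine runs one round. For a multiset $Z$ of opponent profiles, let $X_i(b,Z)$ be the average of $X_i(b,w)$ over $w\in Z$. Define
$$\Delta_i(\Pi,Z)=\sup_b\|X_i(b,Z)-x_i(b)\|_\infty .$$
Given a rate $\rho$, put
$$\gamma=1-n\rho,\qquad z_i(b)=\gamma x_i(b)+\frac{\rho}{2m}\mathbf 1 .$$
The menu $(z_i,\gamma p_i)$ is truthful, because the added term does not depend on $b$.

> **Algorithm 1: Exactly BIC Online Auction**
>
> **Input:** $T$, $k$.
>
> Epoch $e$ consists of the rounds $2^e\le t<2^{e+1}$. In epoch $e$:
>
> 1. Set $N=2^{e-3}$, $\rho=\Lambda(N^{-1/2}+k/N)$, $L=\lceil Cm^3\log(2T)/\rho^2\rceil$ and $R=\lceil1/\rho\rceil$. If $e<3$ or $\rho>1/(2n)$, collect bids and sell nothing.
> 2. Call the first $2N$ rounds of the previous epoch *training rounds*, and the other $2N$ *calibration rounds*.
> 3. For a bidder in population $i$, take the first $N$ calibration rounds from which she was absent. Split their profiles $b_{-i}$ into $\lfloor N/L\rfloor$ disjoint *batches* of size $L$. She uses these in order.
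> 4. In round $t$, apply Theorem 3 to the first $N$ training rounds that contain none of the current bidders. Run Algorithm 2 with the resulting plan.
> 5. Discard a bidder's batch after its $R$th use, or after a round in which it is used and $c$ equals her population.

> **Algorithm 2: Corrected round**
>
> **Input:** a plan $\Pi$, a rate $\rho$, and bids $\mathbf b$. For each bidder, a batch $S$ of $L$ opponent profiles, and the plans $\Pi^1,\dots,\Pi^r=\Pi$ of the rounds in which she has used it.
>
> 1. For bidder $i$, let $Z$ be the multiset consisting of $S$ and $b_{-i}$. She *passes* if
> $$\Delta_i(\Pi^s,Z)\le\frac{\rho}{2m}-\frac r{L+1}\qquad\text{for all }s\le r .$$
> A bidder who fails, or has no batch left, receives nothing and pays nothing.
> 2. Draw $c$, equal to each $i\in[n]$ with probability $\rho$ and to $0$ with probability $\gamma$.
> 3. If $c=0$, draw an allocation with mean $X(\mathbf b)$. Give each passing bidder her row.
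> 4. If $c=i$ and bidder $i$ passes, give her at most one item, choosing item $j$ with probability
> $$y_j=\frac1{2m}+\frac\gamma\rho\big(x_{ij}(b_i)-X_{ij}(b_i,Z)\big).$$
> 5. A passing bidder who receives $A_i$ pays $\gamma p_i(b_i)\,(b_i\cdot A_i)/(b_i\cdot z_i(b_i))$, with $0/0=0$.

Whenever Algorithm 1 sells, we have $N\ge nk$, so the required training and calibration rounds exist. Passing implies $y_j\in[0,1/m]$, so the correction is feasible. Since $\gamma p_i(b)\le b\cdot z_i(b)$, the payments are IR.

**Theorem 4.** *Suppose the seller recognizes returning bidders. Algorithm 1 is exactly BIC and IR, and never pays a bidder. For every $\mathbf D$ and every schedule, its regret is $\lesssim\sqrt T+k$.*

## 4 Anonymous Bidders

Now suppose the seller sees only a bidder's population. Each participant receives a receipt for the round, which cannot be forged or transferred. She may later present any subset of her receipts. Truthful play means bidding her value and presenting all of them.

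> **Algorithm 3: Online auction with receipts**
>
> **Input:** $T$, $k$.
>
> In epoch $e$:
>
> 1. Set $M=2^{e-1}$, $B=\lceil k^{2/3}M^{1/3}\rceil$, $L=\lfloor M/(2B)\rfloor$ and $\rho=\Lambda L^{-1/2}$. If $L=0$ or $\rho>1/(2n)$, collect bids and sell nothing.
> 2. Form $B$ disjoint groups of $2L$ rounds from the previous epoch.
> 3. In round $t$, collect bids and receipts, and pay $m/B$ for each receipt. Then draw a uniformly random group $g_t$.
> 4. A receipt from the previous epoch *marks* the group containing its round, if any. A receipt from an earlier round $s$ of this epoch marks $g_s$. If a presented receipt marks $g_t$, sell nothing.
> 5. Otherwise, learn a plan from the first half of $g_t$. Run Algorithm 2 with $r=1$, taking all batches from the second half.

**Theorem 5.** *Algorithm 3 is exactly BIC and IR. For every $\mathbf D$ and every schedule, its regret, including payments for receipts, is $\lesssim k^{1/3}T^{2/3}$.*

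## 5 Lower Bounds

The following bounds show that Theorem 4 has the right rate, and that Theorem 5 needs some information beyond bids.

**Theorem 6.** *Fix $n$, $m$ and $\mathcal X$.*

*(a) Every exactly BIC, IR mechanism has regret at least $\max\{\sqrt T/24,\ k/4\}$ on some instance, even if it sees identities.*

*(b) If it sees only the bids of each population and $k\ge2$, it has regret at least $T/25$ on some instance.*

## A Omitted Proofs and Subroutines for Algorithm 1

### A.1 Revenue Maximization on Root-Close Distributions

We first develop two ways to move a plan from one prior to another. The first is the correction of Algorithm 2, applied when the prior is known.

**Lemma 7.** *If $\Pi$ has error $e$ under $\mathbf D$, then $\mathrm{OPT}(\mathbf D)\ge\mathrm{Rev}(\Pi;\mathbf D)-2n^2m^2e$. Consequently, changing one marginal by $\epsilon$ in total variation changes $\mathrm{OPT}$ by at most $3n^2m^2\epsilon$.*

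*Proof.* Let $\rho=2me$. Revenue is at most $nm$, so we may assume $0<n\rho\le1$. Use steps 2–4 of Algorithm 2, letting everyone pass and replacing $X_i(b,Z)$ by $\mathbb E_wX_i(b,w)$. This delivers the menus $(z_i,\gamma p_i)$ with error zero, and loses at most $n\rho\cdot nm$ in revenue.

For the second claim, take a plan with error zero. After the change, it has error at most $\epsilon$ and has lost at most $m\epsilon$ in revenue. Apply the first claim. ∎

The second tool is the discounted surrogate matching of [6, 18]. We apply it only with probability $\theta$, which makes the loss linear in $\theta$.

**Lemma 8.** *Let $\Pi$ have error zero under $\mathbf D$. Suppose $D_i=(1-\theta)\mu+\theta\nu$, where $\theta\in(0,1]$ and $\mu$ or $\nu$ has finite support. Suppose $v\sim\mu$ and $s\sim\nu$ can be coupled so that*
$$\mathbb E\big[(v-s)\cdot(x_i(v)-x_i(s))\big]\le\delta .$$
*Then $\mathrm{OPT}(\mu,\mathbf D_{-i})\ge\mathrm{Rev}(\Pi;\mathbf D)-2\theta\sqrt{m\delta}$.*

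*Proof.* Drop the index $i$. We may assume $0<\delta\le m$. Set
$$\eta=\sqrt{\delta/m},\qquad u(v)=v\cdot x(v)-p(v),\qquad W(v,s)=v\cdot x(s)-(1-\eta)p(s).$$
The incentive constraints of $s$ and $v$ give
$$u(v)-(v-s)\cdot(x(v)-x(s))\ \le\ W(v,s)-\eta p(s)\ \le\ u(v).\tag{1}$$

Choose a coupling of $\mu$ and $\nu$ that maximizes $\mathbb E\,W^+$, where $W^+=\max(W,0)$. Kantorovich duality gives prices $\pi(s)$ such that, almost surely, $s$ maximizes $W^+(v,\cdot)-\pi(\cdot)$. Normalize them so that $\inf\pi=0$.

On report $v$, draw $s$ from this coupling and submit $s$ to $X$. The bidder keeps the resulting bundle if $W(v,s)\ge0$. She pays $\pi(s)$, plus $(1-\eta)p(s)$ if she keeps the bundle. This defines the rule for $\mu$-almost every report. For the remaining reports, use any maximizing $s$ if $\nu$ is finite. If $\mu$ is finite, offer them the best of the finitely many resulting options, or nothing.

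Truthful reporting earns $\sup_s[W^+(v,s)-\pi(s)]\ge0$, and no other report earns more. By the right side of (1), the optimal coupling satisfies
$$\mathbb E\,W^+\le\mathbb E_\mu u+\eta\,\mathbb E[p(s)\mathbf 1_{\rm keep}].$$
By the left side of (1), the given coupling has $\mathbb E\,W^+\ge\mathbb E_\mu u-\delta+\eta\,\mathbb E_\nu p$. Hence the expected payment is at least
$$(1-\eta)(\mathbb E_\nu p-\delta/\eta)\ \ge\ \mathbb E_\nu p-2\sqrt{m\delta}.$$

Use this rule with probability $\theta$, and the original rule otherwise. The mixed menu is truthful. The value submitted to $X$ has law $(1-\theta)\mu+\theta\nu=D_i$, so the other bidders' interim allocations are unchanged. ∎

Applying the lemma with $\theta=1$, one bidder at a time, gives the following.

**Corollary 9.** *Suppose two product distributions can be coupled, bidder by bidder, so that every coordinate moves by at most $\sigma$. If one of them has finite support, their optimal revenues differ by at most $2nm\sqrt\sigma$.*

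Empirical distributions satisfy a stronger guarantee than closeness of CDFs. We use the following form of it.

**Definition 10 (Root-closeness).** Distributions $P,Q$ on $[0,1]$ are *$\tau$-root-close* if $|\sqrt{P(I)}-\sqrt{Q(I)}|\le\tau$ for every interval $I$.

**Theorem 11.** *Let $\mathbf P,\mathbf Q$ be finitely supported product distributions whose corresponding marginals are $\tau$-root-close, where $0<\tau\le1$. Then*
$$|\mathrm{OPT}(\mathbf P)-\mathrm{OPT}(\mathbf Q)|\le74\,n^2m^{5/2}\,\tau\log_2(4/\tau).$$

*Proof.* We change one marginal, that of coordinate $(i,j)$, from $P$ to $Q$. Write $F(R)$ for the optimal revenue when this marginal is $R$.

*Partitions.* Level $0$ has the single cell $[0,1]$. At level $\ell\ge1$, let $\beta=2^{-\ell}$. Cut $[0,1]$ at the multiples of $\beta$, and at the lower quantiles of $Q$ of orders $\beta,2\beta,\dots,1-\beta$. The cells are the cut points and the open intervals between them. These partitions are nested, and level $\ell$ has at most $4/\beta$ cells. Each cell is either a point, or has both length and $Q$-mass at most $\beta$.

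Suppose $R$ and $R'$ give every level-$\ell$ cell its $Q$-mass, and $R\ge(1-\theta)R'$. We claim that
$$F(R')\ge F(R)-2\theta\beta\sqrt m.\tag{2}$$
Write $R=(1-\theta)R'+\theta R''$. Couple $R'$ and $R''$ within cells, leaving the other coordinates equal. For any plan, the average of $x_{ij}$ over the other coordinates is a nondecreasing function of $v_{ij}$ with values in $[0,1]$. Its oscillations on the cells therefore sum to at most one. So Lemma 8 applies with $\delta=\beta^2$, which proves (2).

*Interpolation.* Let $R_\ell$ give each level-$\ell$ cell its $Q$-mass and be proportional to $P$ within the cell. On cells of $P$-mass zero, let it equal $Q$. Then $R_0=P$.

Let $h^2=\sum_a(\sqrt{R_\ell(a)}-\sqrt{R_{\ell+1}(a)})^2$. Level-$\ell$ cells of $P$-mass zero contribute nothing. A level-$(\ell+1)$ cell $I'$ inside any other level-$\ell$ cell $I$ contributes
$$\Big(\sqrt{Q(I)P(I')/P(I)}-\sqrt{Q(I')}\Big)^2\le2\tau^2\frac{P(I')}{P(I)}+2\tau^2 .$$
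Summing gives $h^2\le24\tau^2/\beta$.

Suppose $\beta\ge nm\tau$, and put $\theta=nm\tau/\beta$. For $a,b\ge0$ we have
$$((1-\theta)a-b)^+\le(\sqrt a-\sqrt b)^2/\theta .$$
Indeed, for $a=1$ and $b=s^2$ this follows from $(1-s)^2/\theta+\theta\ge2(1-s)\ge1-s^2$. The general case follows by scaling.

Thus $R_\ell$ falls short of $(1-\theta)R_{\ell+1}$ by total mass at most $h^2/\theta$. The two distributions $R_\ell$ and $R_{\ell+1}$ have equal level-$\ell$ cell masses. We can therefore remove the shortfall by moving that much mass within cells. Apply Lemma 7 to this move, and then apply (2):
$$F(R_\ell)-F(R_{\ell+1})\le3n^2m^2h^2/\theta+2\theta\beta\sqrt m\le74\,nm^{3/2}\tau .$$

At the first level with $\beta<nm\tau$, apply (2) with $\theta=1$ to pass directly from $R_\ell$ to $Q$. This costs at most $2nm^{3/2}\tau$. There are at most $\log_2(4/\tau)$ steps in all. Summing over the $nm$ coordinates, and then exchanging $\mathbf P$ and $\mathbf Q$, proves the theorem. ∎

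### A.2 Learning a Plan

Fix an integer $K\ge2$ with $K\le T$. Let $G$ be the set of multiples of $K^{-2}$ in $[0,1]$, and let $\lfloor b\rfloor$ denote rounding down to $G$.

Call a plan *regular* if $X$ depends only on rounded bids and $\|x_i(b)-x_i(\lfloor b\rfloor)\|_\infty\le m/K$ for all $i,b$. Regular plans form a convex set. The *grid error* of a plan is its error with the supremum restricted to $b\in G^m$.

We first show that regularity costs little revenue.

**Lemma 12.** *For every product distribution $\mathbf Q$ on $G^{nm}$, there is a regular plan $\Pi_{\mathbf Q}$ with grid error zero under $\mathbf Q$ and revenue at least $\mathrm{OPT}(\mathbf Q)-O(nm/\sqrt K)$.*

*Proof.* Put $\sigma=1/K$ and $\phi(b)=(1-\sigma)b+\sigma\xi$, where $\xi$ is uniform on $[0,1]^m$. Perturb each bidder's value independently by $\phi$. By Corollary 9, the perturbed distribution has a plan $(X^\circ,x^\circ,p^\circ)$ with error zero and revenue at least $\mathrm{OPT}(\mathbf Q)-3nm/\sqrt K$. Define
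$$X(\mathbf b)=\mathbb E\,X^\circ\big(\phi(\lfloor b_1\rfloor),\dots,\phi(\lfloor b_n\rfloor)\big),\qquad x_i(b)=\mathbb E\,x_i^\circ(\phi(b)),$$
$$p_i'(b)=\frac{\mathbb E\big[p_i^\circ(\phi(b))-\sigma\xi\cdot x_i^\circ(\phi(b))\big]}{1-\sigma}.$$
Using the same $\xi$ in $\phi(v)$ and $\phi(b)$, we have
$$(1-\sigma)\big(v\cdot x_i(b)-p_i'(b)\big)=\mathbb E\big[\phi(v)\cdot x_i^\circ(\phi(b))-p_i^\circ(\phi(b))\big].$$
This is maximal and nonnegative at $b=v$. In particular $p_i'(0)\le0$, and $p_i=p_i'-p_i'(0)$ defines a valid menu. It satisfies $p_i(b)\ge\mathbb E\,p_i^\circ(\phi(b))-2m/K$.

The grid error is zero by construction. The laws of $\phi(b)$ and $\phi(\lfloor b\rfloor)$ are within $m/K$ in total variation, which gives regularity. ∎

For a product distribution $\mathbf D$ on $G^{nm}$, define the *loss* of a plan as the larger of its grid error and $\mathrm{OPT}(\mathbf D)-\mathrm{Rev}(\Pi;\mathbf D)$. The loss is convex in the plan.

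**Lemma 13.** *There is a map from $2K$ samples to regular plans whose expected loss is $\lesssim K^{-1/2}$ for every product distribution on $G^{nm}$.*

*Proof.* First suppose $\mathbf D$ is drawn from a known, finitely supported prior. Let $v^1,v^2,\dots$ be the samples. Let $P_t$ be the conditional law of $v^t$ given $v^{<t}$, and let $\mathbf Q_t$ be the product of its $nm$ marginals. Output the average of $\Pi_{\mathbf Q_t}$ over $K<t\le2K$. We bound its expected loss in three steps.

*The law $P_t$ is nearly a product.* Order the coordinates, and let $H$ denote entropy. Given $\mathbf D$, all entries of all samples are independent. Hence
$$H(v^t_a\mid v^{<t},v^t_{<a})=H(v^{t+1}_a\mid v^{<t},v^t_{<a})\ge H(v^{t+1}_a\mid v^{\le t}).$$
By the chain rule,
$$\mathbb E\,\mathrm{KL}(P_t\|\mathbf Q_t)\le\sum_a\big[H(v^t_a\mid v^{<t})-H(v^{t+1}_a\mid v^{\le t})\big].$$
The sum over $t$ telescopes to at most $nm\log|G|$. By Pinsker's inequality and Cauchy–Schwarz, the average of $\mathbb E\,\mathrm{TV}(P_t,\mathbf Q_t)$ is $\lesssim K^{-1/2}$.

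*Promises are kept on average.* Write $\Pi_{\mathbf Q_t}=(X^t,x^t,p^t)$. Consider the sequence $g_t(v)=\sum_ip^t_i(v_i)$. For each $i,j$ and $b\in G^m$, consider also the sequence $g_t(v)=X^t_{ij}(b,v_{-i})-x^t_{ij}(b)$. Each $g_t$ is determined by $v^{<t}$ and bounded by $nm$. Writing $P(g)$ for an expectation, decompose
$$\mathbf D(g_t)-\mathbf Q_t(g_t)=\big[\mathbf D(g_t)-g_t(v^t)\big]+\big[g_t(v^t)-P_t(g_t)\big]+\big[P_t(g_t)-\mathbf Q_t(g_t)\big].$$
The first bracket is a martingale difference for the filtration of $(\mathbf D,v^{\le t})$. The second is one for the filtration of $v^{\le t}$. The third is at most $2nm\,\mathrm{TV}(P_t,\mathbf Q_t)$ in absolute value.

Apply Azuma's inequality and a union bound over the $nm|G|^m+1$ sequences. The largest absolute time average then has expectation $\lesssim K^{-1/2}$. By Lemma 12, the expected grid error is $\lesssim K^{-1/2}$. Likewise, the expected revenue falls short of the average of $\mathbb E\,\mathrm{OPT}(\mathbf Q_t)$ by $\lesssim K^{-1/2}$.

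*The distributions $\mathbf Q_t$ have enough revenue.* Let $\tau(\cdot,\cdot)$ be the least $\tau$ for which all corresponding marginals are $\tau$-root-close. Let $\hat{\mathbf D}$ be the product of the empirical marginals of the first $K$ samples.

The divergence between Bernoulli laws with means $a$ and $b$ is at least $(\sqrt a-\sqrt b)^2$. So by Chernoff's bound, a given interval violates $s$-root-closeness with probability at most $2e^{-Ks^2}$. A union bound over at most $nm|G|^2$ intervals gives $\mathbb E\,\tau(\mathbf D,\hat{\mathbf D})^2\lesssim1/K$.

The marginals of $\mathbf Q_t$ are the posterior means of those of $\mathbf D$, and $(\sqrt a-\sqrt b)^2$ is convex in $a$. Jensen's inequality gives
$$\mathbb E\,\tau(\mathbf Q_t,\hat{\mathbf D})^2\le\mathbb E\,\tau(\mathbf D,\hat{\mathbf D})^2 .$$
Thus $\mathbb E\,\tau(\mathbf D,\mathbf Q_t)\lesssim K^{-1/2}$. The function $\tau\log_2(4/\tau)$ is increasing and concave on $(0,1]$. Theorem 11 therefore yields $\mathbb E[\mathrm{OPT}(\mathbf D)-\mathrm{OPT}(\mathbf Q_t)]\lesssim K^{-1/2}$. More precisely, this bounds the expected absolute difference, so the expected loss is $\lesssim K^{-1/2}$.

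*Removing the prior.* The loss depends only on a plan's values on the grid. These values form a bounded convex set in a finite-dimensional space. Maps from the finitely many possible samples to the closure of this set form a compact convex set.

Expected loss is convex and continuous in the map, and affine in the prior. Under these conditions, Fan's minimax theorem [8] allows us to exchange the minimum over maps with the supremum over priors. One map therefore achieves the bound for every $\mathbf D$. Replacing its values by sufficiently close regular plans changes the loss arbitrarily little, uniformly in $\mathbf D$. ∎

*Proof of Theorem 3.* For $N$ below a constant, return the plan that sells nothing. Otherwise take $K=\Theta(N/\log N)$ and round all samples. Run $\lceil\log_2(2N^2)\rceil$ independent copies of Lemma 13. By Markov's inequality, with probability at least $1-N^{-2}/2$, some copy has loss at most twice the bound of that lemma.

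Use $K$ further samples to estimate the revenue and grid error of every copy. By Hoeffding's inequality, all estimates have accuracy $\lesssim K^{-1/2}$ with probability at least $1-N^{-2}/2$. Discard copies whose estimated error exceeds twice the bound plus this accuracy. Return a remaining copy with the largest estimated revenue, or the plan that sells nothing if none remains. On the two events above, its loss under the rounded distribution is $\lesssim K^{-1/2}$.

It remains to undo the rounding. By regularity, the error under $\mathbf D$ exceeds the grid error by at most $m/K$. The incentive constraint of $\lfloor b\rfloor$ gives $p_i(b)\ge p_i(\lfloor b\rfloor)-m^2/K$. By Corollary 9, rounding changes $\mathrm{OPT}$ by at most $2nm/K$. ∎

### A.3 Truthfulness Guarantees of Algorithm 1

We begin with a single round, played by a bidder who knows nothing about her batch.

**Lemma 14.** *Let $\mathcal G$ be a $\sigma$-field, independent of the current round's coins, that determines $\Pi^1,\dots,\Pi^r$, a value $v$ and a bid $b$. Suppose that, given $\mathcal G$, the batch and the current opponent profile are $L+1$ independent draws from $\mathbf D_{-i}$. Put $q=\Pr[\mathrm{pass}\mid\mathcal G]$. Then $q$ does not depend on $b$. Given $\mathcal G$, bidding $b$ yields expected payment $q\gamma p_i(b)$ and expected utility*
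$$q\,\big(v\cdot z_i(b)-\gamma p_i(b)\big).$$

*Proof.* Condition also on the multiset $Z$. This determines whether the bidder passes, regardless of her bid. By exchangeability, the current opponent profile is a uniformly random element of $Z$. If she passes, her expected allocation is
$$\gamma X_i(b,Z)+\rho y=z_i(b).$$
Her payment is linear in her allocation, so its mean is $\gamma p_i(b)$. If she fails, both are zero. ∎

A returning bidder does know something about her batch, since she may have seen it pass. The decreasing threshold makes this knowledge harmless.

**Lemma 15.** *If a bidder passes at the $r$th use of a batch, then she passed at every earlier use of it.*

*Proof.* The multisets tested at uses $s<r$ and $r$ differ in at most one element. Replacing one element changes $\Delta_i$ by at most $1/(L+1)$. The threshold at use $s$ is larger by at least that amount, and every plan tested at use $s$ is also tested at use $r$. ∎

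**Lemma 16.** *Algorithm 1 is exactly BIC.*

*Proof.* Fix a bidder in population $i$, any sequence of her values, and any strategy for her. Suppose all others are truthful. The plans and tests in her rounds use none of her bids, so they do not depend on her strategy.

Fix a round $t$ in which she appears, and condition on the earlier coins $c$. These determine the rounds that make up her current batch $S$. If she has no batch, her utility is zero under every strategy.

Otherwise, let $\mathcal G$ contain her own randomness, the mechanism's randomness before round $t$, and all values through round $t$ except those in $S$ and the current opponent profile. The excluded profiles are independent draws from $\mathbf D_{-i}$ given $\mathcal G$.

The batch $S$ is disjoint from all training rounds, from her own rounds, and from her other batches. In its earlier uses we had $c\ne i$, since otherwise it would have been discarded. Her history is therefore a function of $\mathcal G$ and the results of the earlier tests of $S$.

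Let $H$ be any event determined by her history at some round $t_0\le t$. Let $H^\circ$ and $b^\circ$ be the event and the round-$t$ bid obtained by setting all earlier tests of $S$ to "pass". Both are $\mathcal G$-measurable. If she passes in round $t$, Lemma 15 shows that they agree with $H$ and her actual bid. If she fails, her utility $u_t$ is zero. Lemma 14 now gives
$$\mathbb E[\mathbf 1_Hu_t]=\mathbb E\big[\mathbf 1_{H^\circ}\,q\,\big(v_{i,t}\cdot z_i(b^\circ)-\gamma p_i(b^\circ)\big)\big].\tag{3}$$

Switching to truthful bidding from round $t_0$ onward leaves $H^\circ$, $q$ and the menu unchanged. It replaces $b^\circ$ by $v_{i,t}$, which maximizes the right side of (3). Sum over her rounds $t\ge t_0$. Since $H$ was arbitrary, the lemma follows. ∎

### A.4 Revenue Analysis for Algorithm 1

We next show that tests rarely fail under truthful bidding.

**Lemma 17.** *In the setting of Lemma 14, suppose the plans come from Theorem 3 and have error at most $\rho/(8m)$. Suppose also that $r/(L+1)\le\rho/(4m)$ and $L\ge Cm^3\log(2T)/\rho^2$. Then $q\ge1-1/T$.*

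*Proof.* There are at most $T$ plans, $m$ items and $(T^2+1)^m$ rounded bids. By Hoeffding's inequality and a union bound, with probability at least $1-1/T$, every average $X_{ij}(b,Z)$ is within $\rho/(8m)$ of its mean. In that case every $\Delta_i$ is at most $\rho/(4m)$, which is at most the threshold. ∎

*Proof of Theorem 4.* It remains to bound regret. Fix an epoch in which the algorithm sells, and a bidder in one of its rounds.

The number of her rounds with $c=i$ is dominated by a binomial variable with mean $\rho k$. It exceeds $2\rho k+\log_2(2T)$ with probability at most $1/T$. Outside this event, she needs at most
$$k/R+2\rho k+\log_2(2T)+1\ \le\ 3\rho k+2\log_2(2T)$$
batches. Their total size is $\lesssim k/\rho+1/\rho^2$. This is at most $N$ when $\Lambda$ is large enough.

For large $C$ and $\Lambda$, we also have $R/(L+1)\le\rho/(4m)$ and $\epsilon_N\le\rho/(8m)$. Her test involves at most $R\le2\sqrt N$ plans. By Theorem 3 and Lemma 17, she fails or has no batch with probability at most $2N^{-3/2}+2/T$.

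By Lemma 14 and Theorem 3, the regret in this round is at most
$$\epsilon_N+nm\big(N^{-2}+n\rho+2N^{-3/2}+2/T\big)\ \lesssim\ \rho .$$
In epochs without sales, regret per round is at most $nm$, which is also $\lesssim\rho$. Total regret is therefore
$$\lesssim\sum_{e\le\log_2T}2^e\big(2^{-e/2}+k2^{-e}\big)\ \lesssim\ \sqrt T+k.\qquad∎$$

## B Omitted Proofs for Algorithm 3

*Proof of Theorem 5.* We first prove truthfulness. Fix a bidder and one of her rounds $t$, with all others truthful. Call $g_t$ *clean* if none of her receipts marks it, whether or not she presents them. Cleanliness depends only on the schedule and the group draws.

A clean group contains none of her bids and has not been used in any of her earlier rounds. Its data are therefore independent of her history. Her receipts cannot cancel the sale, and cancellation by other bidders does not depend on her strategy. By Lemma 14, truthful bidding maximizes her expected utility from the sale on this event. This remains true conditional on any event in her history.

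If $g_t$ is not clean, truthful play earns zero from the sale. A deviation earns at most $m$, and can earn a positive amount only if a withheld receipt marks $g_t$. Each receipt marks at most one group, and $g_t$ is drawn after she acts. Withholding $a$ receipts thus gains at most $am/B$ in expectation. It also forfeits exactly $am/B$ in payments.

Her utility under truthful play in any round does not depend on her earlier actions. Summing over her remaining rounds proves exact BIC.

For revenue, the sale is cancelled with probability at most $nk/B$, and receipts cost at most $nkm/B$ per round. Cancellation is independent of the values. When the sale proceeds, Theorem 3 and Lemmas 14 and 17 bound the revenue shortfall by $\lesssim L^{-1/2}$. Regret per round is therefore
$$\lesssim k/B+L^{-1/2}\ \lesssim\ (k/M)^{1/3}.$$
In epochs without sales we have $1\lesssim(k/M)^{1/3}$, so the same bound holds. Summing over epochs gives $\lesssim k^{1/3}T^{2/3}$. ∎

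## C Omitted Proofs in Section 5

*Proof of Theorem 6.* Set all values except that of population 1 for item 1 to zero. Let $D_q$ put mass $q$ on $1$ and mass $1-q$ on $1/2$. Its optimal revenue is $\max(q,1/2)$.

First let every bidder appear once, and fix a round $t$. Let $h(q)$ and $l(q)$ be the expected utilities of values $1$ and $1/2$. Let $a(q)$ be the probability that a bid of $1/2$ wins. Truthfulness and IR give $h\ge l+a/2$ and $l\ge0$. Revenue is at most $q(1-h)+(1-q)(a/2-l)$. The regret $r(q)$ in this round therefore satisfies both
$$r(q)\ge\max(q,\tfrac12)-q-(\tfrac12-q)a+l\ \ge\ l,\tag{4}$$
$$r(q)\ge\max(q,\tfrac12)-q-(1-2q)h.\tag{5}$$

*(a)* Take $q_\pm=1/2\pm\zeta$, where $\zeta=1/(6\sqrt T)$. The divergence per sample is at most $16\zeta^2$. By Pinsker's inequality, $|a(q_+)-a(q_-)|\le1/2$. Then (4) gives $r(q_+)+r(q_-)\ge\zeta/2$. Summing over rounds shows that one of the two instances has regret at least $\sqrt T/24$.

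For the bound in $k$, we use the mimicking argument of [2]. Let one bidder occupy the first $k$ rounds. Let $A$ be her expected number of wins if she always bids $1/2$. Under $D_0$, regret is at least $(k-A)/2$. Under $D_1$, she can secure utility $A/2$ by bidding $1/2$, so regret is at least $A/2$. One of these is at least $k/4$.

*(b)* Fix $s<t$. Let $U_s(b)$ be the expected utility of a truthful bidder in round $t$ when the bid in round $s$ is $b$. Since the mechanism sees only bids, this function does not depend on the schedule.

Truthfulness must hold when the round-$s$ bidder appears once. It must also hold when she returns in round $t$. The interim allocation rule of round $s$ is thus implemented on $[0,1]$ both by its payments and by its payments minus $U_s$. By the payment identity, $U_s$ is constant.

The functions $h$ and $l$ are polynomials in $q$. Differentiating with respect to the distribution of each earlier bid gives
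$$qh'(q)+(1-q)l'(q)=\sum_{s<t}\big(U_s(1)-U_s(1/2)\big)=0 .$$
Integrating by parts and using $0\le l\le r$, we obtain
$$h(\tfrac14)-h(\tfrac34)=\tfrac13l(\tfrac34)-3l(\tfrac14)+\int_{1/4}^{3/4}\frac{l(q)}{q^2}\,dq\ \le\ \tfrac13r(\tfrac34)+16\int_{1/4}^{3/4}r(q)\,dq .$$
By (5), the left side is at least $\frac12-2r(\frac14)-2r(\frac34)$. Summing over $t$ shows that $T/2$ is at most $37/3$ times the supremum of the regret over $q$. Hence some instance has regret at least $T/25$. ∎

## References

[1] J. Abernethy, R. Cummings, B. Kumar, S. Taggart, J. Morgenstern. Learning auctions with robust incentive guarantees. NeurIPS 2019.

[2] K. Amin, A. Rostamizadeh, U. Syed. Learning prices for repeated auctions with strategic buyers. NeurIPS 2013.

[3] X. Bei, Z. Huang. Bayesian incentive compatibility via fractional assignments. SODA 2011.

[4] J. Brustle, Y. Cai, C. Daskalakis. Multi-item mechanisms without item-independence: learnability via robustness. arXiv:1911.02146.

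[5] Y. Cai, A. Oikonomou, G. Velegkas, M. Zhao. An efficient ε-BIC to BIC transformation and its application to black-box reduction in revenue maximization. SODA 2021.

[6] C. Daskalakis, S. M. Weinberg. Symmetries and optimal multi-dimensional mechanism design. EC 2012.

[7] X. Deng, R. Lavi, T. Lin, Q. Qi, W. Wang, X. Yan. A game-theoretic analysis of the empirical revenue maximization algorithm with endogenous sampling. NeurIPS 2020.

[8] K. Fan. Minimax theorems. PNAS, 1953.

[9] Y. Gonczarowski, S. M. Weinberg. The sample complexity of up-to-ε multi-dimensional revenue maximization. FOCS 2018.

[10] C. Guo, Z. Huang, Z. G. Tang, X. Zhang. Generalizing complex hypotheses on product distributions: auctions, prophet inequalities, and Pandora's problem. arXiv:1911.11936.

[11] S. Hart, N. Nisan. The root of revenue continuity. arXiv:2507.15735.

[12] S. Hart, P. Reny. Maximal revenue with multiple goods: nonmonotonicity and other observations. Theoretical Economics, 2015.

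[13] J. Hartline, R. Kleinberg, A. Malekian. Bayesian incentive compatibility via matchings. SODA 2011.

[14] J. S. Huh, K. Kandasamy. Nash incentive-compatible online mechanism learning via weakly differentially private online learning. ICML 2024.

[15] Y. Kanoria, H. Nazerzadeh. Incentive-compatible learning of reserve prices for repeated auctions. Operations Research, 2021.

[16] J. Liu, Z. Huang, X. Wang. Learning optimal reserve price against non-myopic bidders. NeurIPS 2018.

[17] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.

[18] A. Rubinstein, S. M. Weinberg. Simple mechanisms for a subadditive buyer and applications to revenue monotonicity. EC 2015.

[19] A. C.-C. Yao. Dominant-strategy versus Bayesian multi-item auctions: maximum revenue determination and comparison. EC 2017.

[20] S. Hart. Calibrated forecasts: the minimax proof. Preprint, 2022.
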